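# Robust Mediators from Coin Tosses: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Pai, Rogers, Roth and Ullman proved that a mediator with no prior, and no power beyond giving advice, can implement an approximate equilibrium of the realized complete-information game in any large game. In general the mediator must be able to verify types, but in congestion games it need not. We give a short, self-contained proof of both statements. Our mediators observe payoffs only through biased coins, and one lemma shows that few coins give a player little influence. The mediators are efficient and match or improve the original bounds. For congestion games in which each player has influence $O(1/n)$, the error falls from $\tilde O(n^{-1/4})$ to $\tilde O(n^{-2/7})$.

## 1 Introduction

A mediator who collects types and recommends an equilibrium has an incentive problem. Even a player with little effect on anyone else's payoff may, by lying or staying away, change which equilibrium is recommended. Kearns, Pai, Rogers, Roth and Ullman (2015), henceforth KPRRU, showed that in large games the recommendation can be chosen so that this hardly happens. They built two differentially private algorithms, each with its own privacy analysis.

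In this paper both analyses are replaced by a count. Whenever our mediator needs a number $v\in[0,1]$, it sees only tosses of a coin with heads probability $(1+v)/3$. If a player can shift the number behind each of $N$ tosses by at most $s$, then she can shift the law of the outcomes by at most $s\sqrt N/2$ in total variation. It remains to find an equilibrium with few tosses.

In a general game, a learning rule runs directly on the outcomes. These are bounded, so its regret bound holds on every run. Their means are affine in the payoffs, so taking expectations gives a correlated equilibrium. No analysis of noise tolerance is needed.

In a congestion game, we estimate the losses afresh on a fixed schedule and let one group of players respond to each estimate. A player changes each load by at most one, however often she has moved. So there are no running counters to protect, and individual moves need not be bounded. By pigeonhole, some sweep through the players is quiet, and a quiet sweep ends in an approximate equilibrium.

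Section 3 proves the coin lemma and states the main theorems. Sections 4 and 5 construct the mediators. The appendix, which the main proof does not use, shows that they are also jointly differentially private.

### 1.1 Related Work and Discussion

**Mediators.** KPRRU combines Kearns et al. (2014) and Rogers and Roth (2014). We keep their plan of simulating dynamics with noisy feedback, and their reduction of incentives to stability, which we reprove as Lemma 1. The table shows what changes.

| Step | KPRRU | This paper |
|---|---|---|
| Congestion games: stability | Binary-tree counters, a bound on each player's moves, privacy of many adaptive streams | Lemma 2 |
| Congestion games: accuracy | Counter error bounds, potential function | Hoeffding's inequality, potential function |
| General games: stability | Laplace mechanism, advanced composition | Lemma 2 |
| General games: accuracy | Cited regret bound, rescaling, Laplace concentration, noise-tolerance lemmas | Regret bound (proved here), linearity of expectation |

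Cummings et al. (2015) give weak mediators for aggregative games with error $\tilde O(n^{-1/3})$. This exponent is better than ours, but their algorithm solves linear programs privately and takes time exponential in the dimension. Rogers et al. (2015) use, as we do, the fact that a small group can respond simultaneously without disturbing the others. Computing each recommendation from a public record and the player's own type is the billboard method of Hsu et al. (2014), which KPRRU also use.

**Stability.** Our coins are a form of randomized response (Warner 1965). Lemma 2 is a standard calculation with relative entropy. The same calculation underlies the composition theorem of Dwork, Rothblum and Vadhan (2010) and the stability notions of Bassily et al. (2016). Al-Najjar and Smorodinsky (2001) and Pai, Roth and Ullman (2014) show that noisy signals limit individual influence in large repeated games.

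**Dynamics.** The potential function is due to Rosenthal (1973). The learning rule and its regret analysis follow Stoltz and Lugosi (2005) and Blum and Mansour (2007).

## 2 Model and Preliminaries

There are $n$ players. Player $i$ has a type $\tau_i$, a finite action set $A_i$, and utility $u_i(a)=u(\tau_i,a)$ at the action profile $a$. The game is *$\lambda$-large*, for $\lambda>0$, if a change in one player's action changes any other player's utility by at most $\lambda$, whatever the types.

### 2.1 Solution Concepts

A profile $a$ is an *$\eta$-Nash equilibrium* if no player gains more than $\eta$ by changing her action. A distribution over profiles is an *$\eta$-correlated equilibrium* if
$$\mathbb E\big[u_i(f(a_i),a_{-i})-u_i(a)\big]\le\eta\qquad\text{for all } i \text{ and all } f:A_i\to A_i .$$

### 2.2 Congestion Games

There are $m$ facilities. A player's type determines $A_i$, whose elements are sets of facilities. A facility $e$ with $y$ users has loss $\ell_e(y)\in[0,1]$, and $|\ell_e(y+1)-\ell_e(y)|\le\sigma$ for some $\sigma\in(0,1]$. Player $i$ pays the sum $c_i(a)$ of the losses on her facilities, and $u_i=-c_i$. The largeness parameter is $\lambda=m\sigma$.

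Write $\ell(a)\in[0,1]^m$ for the vector of losses at $a$, and $\|\cdot\|$ for the $\ell_1$ norm. For a price vector $p$ and an action $b$, put $p(b)=\sum_{e\in b}p_e$. Then
$$|c_i(a)-p(a_i)|\le\|\ell(a)-p\|,\qquad \|\ell(a)-\ell(a')\|\le\lambda\cdot\#\{j:a_j\ne a'_j\}.\tag{1}$$

### 2.3 Mediated Games

A *mediator* $M$ is a randomized map from reports to action profiles. A report is a type, or the symbol $\bot$ for opting out. A player who opts in sees her own recommendation and may play any function of it. A player who opts out acts without advice. A *weak* mediator can be sent any type, and a *strong* mediator only the true one.

*Obedience* means reporting truthfully and following the recommendation. It is an *$\eta$-ex-post Nash equilibrium* if, at every type profile, no player gains more than $\eta$ in expectation by deviating alone.

### 2.4 Probability

For distributions $P,Q$ on a finite set, let $D(P\|Q)=\sum_zP(z)\ln(P(z)/Q(z))$. We use only the following textbook facts (Cover and Thomas 2006; Hoeffding 1963).

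- **Chain rule.** For laws of a sequence $Z_1,\dots,Z_N$, we have $D(P\|Q)=\sum_r\mathbb E_P\,D\big(P(Z_r\mid Z_{<r})\,\|\,Q(Z_r\mid Z_{<r})\big)$.
- **Pinsker's inequality.** The total variation distance between $P$ and $Q$ is at most $\sqrt{D(P\|Q)/2}$.
- **Hoeffding's inequality, martingale form.** If $X_1,\dots,X_N$ lie in an interval of length $c$, then $\sum_r(X_r-\mathbb E[X_r\mid\text{past}])$ exceeds $x>0$ with probability at most $e^{-2x^2/(Nc^2)}$.
- Every finite Markov chain has a stationary distribution.

## 3 Stability and Incentives

Call $M$ *$\theta$-stable* if, whenever the reports $\tau,\tau'$ differ only for player $i$, the laws of $M(\tau)_{-i}$ and $M(\tau')_{-i}$ are within $\theta$ in total variation.

**Lemma 1 (Incentives).** *Let $M$ be $\theta$-stable, and let utilities lie in an interval of length $U$.*

*(a) Suppose that for all types, $M(\tau)$ is an $\eta$-Nash equilibrium with probability at least $1-\beta$. With $M$ as a weak mediator, obedience is an $(\eta+U\theta+U\beta)$-ex-post Nash equilibrium.*

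*(b) Suppose that for all types, the law of $M(\tau)$ is an $\eta$-correlated equilibrium. With $M$ as a strong mediator, obedience is an $(\eta+U\theta)$-ex-post Nash equilibrium.*

*Proof.* Let $\tau$ be the true types and $\tau'$ the reports when $i$ deviates.

(a) Put $h(a_{-i})=\max_{b\in A_i}u_i(b,a_{-i})$. However she uses her recommendation, she earns at most
$$\mathbb E_{\tau'}h\le\mathbb E_\tau h+U\theta\le\mathbb E_\tau u_i+\eta+U\beta+U\theta .$$

(b) If she opts in, then $\tau'=\tau$ and she gains at most $\eta$. If she opts out and plays $b$, she earns
$$\mathbb E_{\tau'}u_i(b,a_{-i})\le\mathbb E_\tau u_i(b,a_{-i})+U\theta\le\mathbb E_\tau u_i+\eta+U\theta.\qquad\square$$

A *coin of value* $v\in[0,1]$ shows $1$ with probability $(1+v)/3$ and $0$ otherwise. Each toss uses fresh randomness.

**Definition (Exposure).** A mediator has *exposure at most $\rho$* if the following holds for every player $i$ and all reports $\tau_{-i}$. There are a number $s$ and a list of $N$ of its tosses, with $s\sqrt N\le\rho$, whose successive outcomes $Z=(Z_1,\dots,Z_N)$ satisfy:

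1. The outcomes $Z_{<r}$ confine the value of the $r$th listed coin to an interval of length $s$.
2. The sequence $Z$ determines the conditional law of the recommendations to the players other than $i$.

The list, the intervals and the conditional laws must be the same for every report of $i$.

**Lemma 2 (Coins).** *A mediator with exposure at most $\rho$ is $\rho/2$-stable.*

*Proof.* Let $P$ and $Q$ be the laws of $Z$ under two reports of $i$. Fix $Z_{<r}$, and let $p$ and $q$ be the two conditional probabilities that $Z_r=1$. Both are averages of $(1+v)/3$ over values $v$ in the same interval. Hence $p,q\in[\frac13,\frac23]$ and $|p-q|\le s/3$. Since $\ln x\le x-1$,
$$p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\le\frac{(p-q)^2}{q(1-q)}\le\frac{s^2}2.\tag{2}$$
The chain rule gives $D(P\|Q)\le\rho^2/2$, so by Pinsker's inequality $P$ and $Q$ are within $\rho/2$. Applying the same randomized rule to both cannot increase this distance. $\square$

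We can now state the two halves of the main result.

**Theorem 1 (Weak mediators).** *Every congestion game has a weak mediator for which obedience is an $\eta$-ex-post Nash equilibrium, where*
$$\eta=66\,(m^2n\lambda^2)^{2/7}\,\ln^{1/7}(4m^3n^3/\lambda^2).$$
*With probability at least $1-\sigma/n$, the resulting play is a pure $\eta$-Nash equilibrium of the realized game.*

**Theorem 2 (Strong mediators).** *Every $\lambda$-large game with utilities in $[0,1]$ and at most $k$ actions per player, $k\ge2$, has a strong mediator for which obedience is an $\eta$-ex-post Nash equilibrium, where*
$$\eta=4\sqrt{k\lambda}\,(n\ln k)^{1/4}.$$
*The resulting play is an $\eta$-correlated equilibrium of the realized game.*

**Remark.** These imply the bounds of KPRRU. With $z=nm\sigma^2$, their bound for congestion games is $\tilde O(mz^{1/4}\sqrt{\log(1/\sigma)})$. An error of $m$ is trivial, so take $z\le1$. Then $mn\le\sigma^{-2}$, and Theorem 1 gives $O(m^{6/7}z^{2/7}\log^{1/7}(2/\sigma))$. Their bound for general games is $\tilde O(n^{1/4}\sqrt{k\lambda\log(1/\lambda)})$. In its nontrivial range $k\le1/\lambda$, so it follows from Theorem 2.

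## 4 Weak Mediators for Congestion Games

Fix $\beta\in(0,1]$ and a positive integer $B\le n$ such that $\alpha:=B\lambda\le m$. By (1), any $B$ players can move the loss vector by at most $\alpha$. Split the players, independently of their reports, into $G$ groups of size at most $B$, and set
$$G=\Big\lceil\frac nB\Big\rceil,\qquad S=\Big\lceil\frac{nm}{\alpha B}\Big\rceil,\qquad L=\ln\frac{4m^2n^2}{\lambda\beta},\qquad K=\Big\lceil\frac{5m^2L}{\alpha^2}\Big\rceil .$$
Note that $G\le 2n\lambda/\alpha$, $S\le2nm\lambda/\alpha^2$ and $K\le6m^2L/\alpha^2$.

The mediator simulates the following process. A player who opts out is given the single action $\emptyset$, and all ties are broken by fixed rules.

> **Algorithm 1.** Start each player at an action determined by her own report. Make $S$ *sweeps*. In each sweep, do the following for each group in turn.
>
> 1. **Post prices.** For each facility $e$, toss $K$ coins whose value is its current loss. If a fraction $\phi$ show $1$, let $p_e$ be $3\phi-1$, truncated to $[0,1]$.
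> 2. **Respond.** One by one, each member of the group switches to her cheapest action at prices $p$, provided this saves at least $5\alpha$ at those prices.
>
> The *spread* of a sweep is the largest $\ell_1$ distance between two price vectors posted in it. Recommend the profile at the end of a sweep of least spread.

### 4.1 Analysis of Algorithm 1

**Lemma 3.** *Algorithm 1 has exposure at most $5mn\lambda^2\sqrt L/\alpha^{5/2}$.*

*Proof.* Fix $i$ and $\tau_{-i}$, and list all $N=mKGS\le24m^4n^2\lambda^2L/\alpha^5$ tosses. The earlier outcomes determine the prices posted so far, and hence the current action of every player but $i$. So they determine each load up to one user, and confine the next value to an interval of length $s=\sigma=\lambda/m$. The full sequence determines the chosen sweep, and hence the recommendations to the other players. $\square$

**Lemma 4.** *With probability at least $1-\beta$, Algorithm 1 recommends a $16\alpha$-Nash equilibrium.*

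*Proof.* By Hoeffding's inequality, each price misses the current loss by more than $\alpha/m$ with probability at most $2e^{-2K\alpha^2/(9m^2)}\le2e^{-L}$. There are $mGS\le2m^2n^2/\lambda$ prices. So with probability at least $1-\beta$, every price vector is within $\alpha$ of the loss vector when it is posted. Assume this. By (1), it stays within $2\alpha$ of the loss vector throughout its group's response.

*Some sweep is quiet.* By (1), each switch lowers the mover's true cost by at least $5\alpha-2\alpha-2\alpha=\alpha$. Let $y_e$ be the load on $e$. The potential $\sum_e\sum_{y=1}^{y_e}\ell_e(y)$ lies in $[0,nm]$ and changes exactly as the mover's cost does. So there are at most $nm/\alpha\le SB$ switches, and some sweep has at most $B$. In that sweep the loss vectors are within $\alpha$ of one another, so its spread is at most $3\alpha$.

*The chosen sweep ends in equilibrium.* Its spread is also at most $3\alpha$. Let $a$ be its final profile, and let $p$ be the prices that player $i$ faced in it. Its last price vector is within $2\alpha$ of $\ell(a)$. Hence, for every $b\in A_i$,
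$$\|p-\ell(a)\|\le5\alpha,\qquad\|p-\ell(b,a_{-i})\|\le5\alpha+\lambda\le6\alpha.$$
Whether or not $i$ switched, $p(a_i)\le p(b)+5\alpha$. Therefore
$$c_i(a)\le p(a_i)+5\alpha\le p(b)+10\alpha\le c_i(b,a_{-i})+16\alpha.\qquad\square$$

It remains to choose the group size.

**Corollary 5.** *For all $\rho,\beta\in(0,1]$, some mediator with exposure at most $\rho$ recommends, with probability at least $1-\beta$, a $64(mn\lambda^2\sqrt L/\rho)^{2/5}$-Nash equilibrium.*

*Proof.* Let $\alpha_0=2(mn\lambda^2\sqrt L/\rho)^{2/5}$, which is at least $\lambda$ because $\lambda\le m$. If $2\alpha_0<\min(m,n\lambda)$, take $B=\lceil\alpha_0/\lambda\rceil$. Then $\alpha_0\le\alpha\le2\alpha_0$, and Lemmas 3 and 4 give the claim.

Otherwise, recommend to each player her cheapest action at the fixed prices $\ell_e(0)$. The exposure is zero, and by (1) the error is at most $\min(m,2n\lambda)\le4\alpha_0$. $\square$

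*Proof of Theorem 1.* Take $\beta=\sigma/n$, so that $L=\ln(4m^3n^3/\lambda^2)$. Define $\rho$ by $m\rho=(m^2n\lambda^2\sqrt L)^{2/7}$, so that $\eta=66m\rho$. If $\rho>1$, then $\eta>m$ and any mediator will do. Otherwise Corollary 5 gives a $64m\rho$-Nash equilibrium with probability at least $1-\beta$. Since $m\beta\le\lambda\le m\rho$, Lemmas 1(a) and 2 bound the gain from deviating by $64m\rho+m\rho/2+m\beta\le\eta$. $\square$

## 5 Strong Mediators for General Games

The mediator simulates $T$ rounds of learning, giving utility $0$ to any player who opts out. Put $\gamma=\sqrt{2k\ln k/T}$, and extend utilities to mixed strategies by taking expectations.

> **Algorithm 2.** In each round $t=1,\dots,T$:
>
> 1. **Choose strategies.** For each player $j$, let $w_j^t$ be the distribution on maps $f:A_j\to A_j$ proportional to $\exp\big(\gamma\sum_{t'<t}d_j^{t'}(f)\big)$. Let $x_j^t$ be a stationary distribution, chosen by a fixed rule, of the Markov chain $b\mapsto f(b)$ with $f\sim w_j^t$.
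> 2. **Toss coins.** For each $j$ and each $b\in A_j$, let $g_j^t(b)$ be the outcome of a coin of value $u_j(b,x^t_{-j})$. Put
> $$d_j^t(f)=\mathbb E_{b\sim x_j^t}\big[g_j^t(f(b))-g_j^t(b)\big]\in[-1,1].$$
>
> Finally, draw $t$ uniformly and recommend independent draws $a_j\sim x_j^t$.

### 5.1 Learning from Coins is Stable

**Lemma 6.** *Algorithm 2 has exposure at most $\lambda\sqrt{nkT}$.*

*Proof.* Fix $i$ and $\tau_{-i}$, and list the at most $nkT$ coins of the players $j\ne i$. Each $x_j^t$ is a function of $j$'s own earlier outcomes. So the earlier listed outcomes determine every argument of $u_j(b,x_{-j}^t)$ except $x_i^t$. By largeness, as $x_i^t$ varies this value stays in an interval of length $\lambda$. The others' recommendations have conditional law $\frac1T\sum_t\bigotimes_{j\ne i}x_j^t$, which the listed outcomes determine. $\square$

### 5.2 Learning from Coins Computes an Equilibrium

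**Lemma 7.** *The law of the profile recommended by Algorithm 2 is a $3\sqrt{2k\ln k/T}$-correlated equilibrium.*

*Proof.* Fix $j$, and let $W_t=\sum_f\exp\big(\gamma\sum_{t'\le t}d_j^{t'}(f)\big)$, so that $W_0\le k^k$. If $b\sim x_j^t$ and $f\sim w_j^t$ independently, then $f(b)\sim x_j^t$. Hence $\mathbb E_{f\sim w_j^t}d_j^t(f)=0$, whatever the coins show. By convexity, $e^{\gamma d}\le\cosh\gamma+d\sinh\gamma$ for $|d|\le1$, and so
$$W_t/W_{t-1}=\mathbb E_{f\sim w_j^t}\,e^{\gamma d_j^t(f)}\le\cosh\gamma\le e^{\gamma^2/2}.$$
Thus on every run, and for every $f$,
$$\sum_{t=1}^Td_j^t(f)\le\frac{\ln W_T}{\gamma}\le\frac{k\ln k}\gamma+\frac{\gamma T}2=\sqrt{2Tk\ln k}.\tag{3}$$
By the definition of the coins,
$$\mathbb E\big[d_j^t(f)\mid\text{earlier rounds}\big]=\tfrac13\,\mathbb E_{a\sim x^t}\big[u_j(f(a_j),a_{-j})-u_j(a)\big].\tag{4}$$
Take expectations in (3) and multiply by $3/T$. $\square$

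*Proof of Theorem 2.* If $\eta\ge1$, any mediator will do. Otherwise $T_0=9\lambda^{-1}\sqrt{(\ln k)/n}$ is at least $1$, so $T=\lceil T_0\rceil$ lies in $[T_0,2T_0]$. By Lemmas 1(b), 2, 6 and 7, both errors in the theorem are at most
$$3\sqrt{\frac{2k\ln k}T}+\frac\lambda2\sqrt{nkT}\le\Big(\sqrt2+\frac{3\sqrt2}2\Big)\sqrt{k\lambda}\,(n\ln k)^{1/4}\le\eta.\qquad\square$$

## 6 Discussion

### 6.1 Running Time

We count arithmetic operations. Corollary 5 runs Algorithm 1 only when $n\lambda>2\alpha_0$, which forces $\lambda>n^{-3}$. The mediator of Theorem 1 therefore takes time polynomial in $n$ and $m$, given a routine that finds a cheapest action at nonnegative prices. In routing games this is a shortest-path computation.

In Algorithm 2, $d_j^t(f)$ is a sum over $b$ of terms that depend only on $b$ and $f(b)$. So the values $f(b)$ are independent under $w_j^t$, and the chain moves from $b$ to $b'$ with probability proportional to $\exp\big(\gamma\sum_{t'<t}x_j^{t'}(b)g_j^{t'}(b')\big)$. Finding $x_j^t$ is then a linear problem in at most $k$ variables. To toss a coin of value $u_j(b,x_{-j}^t)$, draw a fresh $a_{-j}\sim x_{-j}^t$ and toss one of value $u_j(b,a_{-j})$. The mediator makes at most $nkT$ utility evaluations and takes time polynomial in $n$, $k$ and $1/\eta$.

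### 6.2 Scope

KPRRU also prove a lower bound for private equilibrium computation, and give an exponential-time mediator for games with many actions and few types. Those are separate results, which we do not reprove. Nor do we address their question of whether every large game has a weak mediator.

## Appendix: Joint Differential Privacy

A mediator is *$(\varepsilon,\delta)$-jointly differentially private* if
$$\Pr[M(\tau)_{-i}\in F]\le e^\varepsilon\Pr[M(\tau')_{-i}\in F]+\delta$$
for every event $F$ and all reports $\tau,\tau'$ that differ only for $i$. The argument of Dwork, Rothblum and Vadhan (2010) derives this from small exposure.

**Lemma 8.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. A mediator with exposure at most $\rho=\varepsilon/\sqrt{8\ln(1/\delta)}$ is $(\varepsilon,\delta)$-jointly differentially private.*

*Proof.* In the proof of Lemma 2, $\ln(P(Z)/Q(Z))$ is a sum of $N$ terms, each equal to $\ln\frac pq$ or $\ln\frac{1-p}{1-q}$. Each has absolute value at most $3|p-q|\le s$. By (2), each has conditional mean at most $s^2/2$ under $P$. By Hoeffding's inequality, outside an event of $P$-probability at most $\delta$ the sum is at most
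$$\rho^2/2+\rho\sqrt{2\ln(1/\delta)}\le\varepsilon.$$
Hence $\mathbb E_Ph\le e^\varepsilon\mathbb E_Qh+\delta$ for every $h:\{0,1\}^N\to[0,1]$. Take $h(Z)=\Pr[M(\tau)_{-i}\in F\mid Z]$. $\square$

With this $\rho$ we recover both of KPRRU's tradeoffs between privacy and accuracy.

**Congestion games.** With probability at least $1-\beta$, Corollary 5 gives a Nash equilibrium with error $\tilde O((mn\lambda^2/\varepsilon)^{2/5})$. Up to logarithmic factors, this is at most their $\tilde O((m^2n\lambda^2/\varepsilon)^{1/3})$ whenever the latter is below $m$.

**General games.** Take $T=\lfloor\rho^2/(\lambda^2nk)\rfloor$. If this is zero, the bound below exceeds $1$ and there is nothing to prove. Otherwise Algorithm 2 is private by Lemmas 6 and 8. It remains so if each player $j$ is shown her whole list $x_j^1,\dots,x_j^T$, since her own coins determine that list.

Apply Hoeffding's inequality to $-d_j^t(f)$ for each of the at most $nk^k$ pairs $(j,f)$, and use (3) and (4). With probability at least $1-\beta$, the realized distribution $\frac1T\sum_t\bigotimes_jx_j^t$ is a correlated equilibrium with error at most
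$$6\sqrt{\frac{2\ln(nk^k/\beta)}T}\le\frac{12\lambda}\rho\sqrt{nk\ln(nk^k/\beta)}=\tilde O\!\left(\frac{\lambda k\sqrt{n\log(1/\delta)\log(1/\beta)}}{\varepsilon}\right).$$
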